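# Making the Analysis of Large-Scale Nyström Approximation Elementary

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström scheme of Li, Kwok and Lu samples many columns of a kernel matrix and compresses the inner submatrix by a randomized SVD. Its main guarantee is a bound on the expected spectral error. However, the proof rests on two substantial results of random matrix theory: a Gaussian comparison inequality and a tail bound for the smallest singular value. In this paper, we give a short, self-contained proof that needs neither. It consists of two second-moment calculations, joined by the observation that the trace controls both the leading and the trailing eigenvalues of the sampled matrix. The theorem is recovered with its original constant and for all admissible parameters. In fact, the proof bounds the root mean square error, and with a smaller constant.

## 1. Introduction

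Many learning algorithms need the leading eigenvectors of a positive semidefinite (psd) matrix $G\in\mathbb R^{n\times n}$ that is too large to decompose. The Nyström method (Williams & Seeger, 2001) reduces this task to one on a random $m\times m$ submatrix. When that submatrix is itself large, Li et al. (2010) proposed to decompose it by the randomized SVD of Halko et al. (2011), with target rank $k$, over-sampling parameter $p$ and power parameter $q$. Their main theorem states that the resulting approximation $\hat G$ satisfies

$$\mathbb E\|G-\hat G\|_2\le \zeta^{1/q}\|G-G_k\|_2+(1+\zeta^{1/q})\frac{n}{\sqrt m}G^*_{ii},\tag{1}$$

where $G_k$ is a best rank-$k$ approximation of $G$, $G^*_{ii}=\max_iG_{ii}$, and

$$\zeta=1+\sqrt{\frac{k}{p-1}}+\frac{e\sqrt{k+p}}{p}\sqrt{m-k}.$$

The difficult part of their proof is imported. It is a spectral-norm bound for the randomized SVD, which controls the error by a multiple of the $(k+1)$th singular value alone. A much easier second-moment bound is also known. However, when used in the same way, it loses a factor that can grow with $k$, and so does not yield (1).

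In this paper, we show that the easier bound suffices. The loss comes from multiplying the number of leading eigenvalues by a sum of trailing ones. This product can be controlled through the trace, and the trace can be charged to the sampling term that is already present in (1). The remaining steps are short enough to be proved from scratch.

Section 2 reviews earlier analyses and the ideas that we borrow from them. Section 3 states the algorithm and the error bounds, and Section 4 concludes. Complete proofs are in the appendix.

**Notations** We write $A^T$, $A^+$, $\mathrm{Tr}(A)$ and $\mathrm{ran}(A)$ for the transpose, pseudo-inverse, trace and range of $A$. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and its spectral and Frobenius norms are $\|A\|_2$ and $\|A\|_F$. Vectors carry the Euclidean norm $\|\cdot\|$.

## 2. Related Works

### 2.1. Nyström Method

A Nyström approximation of $G$ corresponds to an orthogonal projection of a square root of $G$ (Drineas & Mahoney, 2005; Gittens, 2011). Its error can be bounded by testing on a vector that the projection annihilates, and then comparing the full and sampled second-moment matrices. This argument, and the variance calculation behind the comparison, appear in Drineas et al. (2006). Sampling without replacement is treated by Kumar et al. (2009). Like Li et al. (2010), we follow this outline. Our Lemma 1 is the standard variance calculation.

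### 2.2. Randomized Low-Rank Approximation

The constant $\zeta$ comes from Theorem 10.6 of Halko et al. (2011). That theorem combines a perturbation bound for projectors with two probabilistic results. One is an estimate for products with a Gaussian matrix, derived from the comparison inequality of Gordon (1985). The other is an estimate for the spectral norm of a Gaussian pseudo-inverse, derived from the Wishart eigenvalue density (Chen & Dongarra, 2005). Witten & Candès (2015) gave a different, sharp analysis, in which extreme singular values of Gaussian matrices again appear.

Tropp & Webber (2023, Section 2.4) state simpler spectral-norm bounds that involve only the Gaussian second moments from the Frobenius-norm analysis of Halko et al. Our inequality (6) is a bound of this type and is not new. We prove it directly, by the familiar device of measuring the distance from one Gaussian vector to the span of several others (cf. the negative second moment identity of Tao & Vu, 2010). Our use of Jensen's inequality for the power iteration is the scalar form of Proposition 8.6 of Halko et al.

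### 2.3. Power Iteration on a Sampled Matrix

Li et al. (2010) prove (1) by applying Theorem 10.6 of Halko et al. to a power of the inner submatrix. They then transfer the result to $G$ through several matrix norm lemmas.[^1] A journal version appeared as Li et al. (2015). Our comparisons refer to the conference version.

Recently, Chenakkod & Dereziński (2026) studied the same construction with oblivious sketches in place of uniform sampling. They view it as a power method on the sketched square root of $G$, which leads to the exponent $1/(2q+1)$. We take the same view. Their guarantees rely on spectral approximation theorems for both random matrices, hold with high probability and have unspecified constants. They do not give (1).

To our knowledge, the new step here is the use of the trace estimate (7), with the averaging that follows it, to obtain (1) from second moments alone.

[^1]: One of these, their Lemma 2, asserts that $\|AB\|_2=\|BA\|_2$. This fails for $A=e_1e_2^T$ and $B=e_2e_2^T$. The proof given here does not use it.

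## 3. Algorithm

### 3.1. Combining Nyström and Randomized SVD

Throughout, $k\ge1$, $p\ge2$ and $q\ge1$ are integers, and $k+p\le m\le n$. These are the conditions under which (1) was derived. No assumption is made on the rank of $G$ or of its submatrices.

**Algorithm 1** The scheme of Li et al. (2010).

1. Sample $m$ of the $n$ indices uniformly without replacement. Let $S\in\{0,1\}^{n\times m}$ be the corresponding selection matrix.
2. Set $C=GS$ and $W=S^TGS$.
3. Independently of $S$, draw a standard Gaussian matrix $\Omega\in\mathbb R^{m\times(k+p)}$.
4. Find $Q$ with orthonormal columns such that $\mathrm{ran}(W^q\Omega)\subseteq\mathrm{ran}(Q)$.
5. Output $\hat G=CQ(Q^TWQ)^+Q^TC^T$.

The output is the matrix defined by equations (4) and (6) of Li et al. and analyzed in their theorem.[^2]

[^2]: Their pseudocode obtains the reduced matrix from a linear system that approximates $Q^TWQ$. Their text and their proof take it to be $Q^TWQ$, and so do we.

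### 3.2. Error Analysis

Define

$$X=G^{1/2},\qquad H=\sqrt{\frac nm}\,XS,\qquad \delta=\frac{n}{\sqrt m}G^*_{ii},\qquad \eta=1+\frac{m}{p-1}.$$

Then $H^TH=\frac nmW$. The orthogonal projector onto $\mathrm{ran}(HQ)$ is $P=XSQ(Q^TWQ)^+Q^TS^TX$. Hence $\hat G=XPX$, and

$$G-\hat G=X(I-P)X.\tag{2}$$

#### 3.2.1. Spectral Norm

We first bound the error that $P$ makes on the sampled matrix $H$.

**Proposition 1.** *Let $t=\max\{\|H^Tv\|^2:\|v\|\le1,\ Pv=0\}$. Then*

$$(\mathbb E\,t^2)^{1/2}\le\eta^{1/(2q+1)}\big(\|G-G_k\|_2+\delta\big).$$

Passing from $HH^T$ to $G$ costs one more $\delta$, and gives the main theorem.

**Theorem 1.** *For every psd matrix $G$, the output of Algorithm 1 satisfies*

$$\big(\mathbb E\|G-\hat G\|_2^2\big)^{1/2}\le\eta^{1/(2q+1)}\|G-G_k\|_2+\big(1+\eta^{1/(2q+1)}\big)\frac{n}{\sqrt m}G^*_{ii}.\tag{3}$$

*Moreover, $\eta^{1/(2q+1)}\le\zeta^{1/q}$. In particular, (1) holds.*

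For example, take $m=4000$, $k=400$, $p=5$ and $q=2$, all values used in the experiments of Li et al. The factor in (1) is then about $25.8$, while that in (3) is about $4.0$.

To see why the trace is needed, suppose that each trailing eigenvalue in the second-moment bound (6) is simply replaced by the largest one. Then $1+k(m-k)/(p-1)$ appears in place of $\eta$. For $p=k$ and $m=3k$, this is unbounded in $k$, whereas $\zeta<8$. The original proof covers this regime by random matrix theory. Here it is covered by the one-line estimate (7). Table 1 compares the two proofs.

*Table 1.* Ingredients of the two proofs of (1), including those behind cited results. Both also use Weyl's inequality.

| STEP | LI ET AL. (2010) | THIS PAPER |
|---|---|---|
| Column sampling | Cited bound of Kumar et al. | Variance calculation (Lemma 1) |
| Error of the projection | Perturbation bound for projectors | Cauchy–Schwarz (Lemma 2) |
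| Leading Gaussian block | Inverse Wishart mean and smallest singular value tail | Mean of $1/\chi^2_{p+1}$ |
| Trailing Gaussian block | Gordon's inequality | $\mathbb E(u^Tg)^2=u^Tu$ |
| Power iteration | Matrix power inequality | Scalar Jensen |
| Trailing eigenvalues | Counted by dimension | Trace and Hölder |

#### 3.2.2. Frobenius Norm

Theorem 2 of Li et al. bounds $\mathbb E\|G-\hat G\|_F$, for $q=1$, by $nG^*_{ii}$ plus nonnegative terms. It is therefore implied by the following deterministic statement.

**Theorem 2.** *Every output of Algorithm 1 satisfies $\|G-\hat G\|_F\le nG^*_{ii}$.*

## 4. Conclusion

In this paper, we proved the spectral error bound of Li, Kwok and Lu from two elementary second-moment calculations. Spectral-norm estimates for Gaussian matrices are unnecessary, because the sampling term of the bound already pays for the trace of the inner submatrix. The same argument gives a smaller constant and controls the mean square error.

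## A. Existing Results

Besides the SVD and the inequalities of Cauchy–Schwarz, Jensen, Hölder and Minkowski, we use only the following textbook facts.

1. $\|G-G_k\|_2=\sigma_{k+1}(G)$, and $\sigma_{k+1}(A)\le\sigma_{k+1}(G)+\|G-A\|_2$ for every $A\in\mathbb R^{n\times n}$ (Weyl's inequality).
2. The standard Gaussian distribution is invariant under orthogonal transformations.
3. For $d\ge3$, integrating the chi-square density gives $\mathbb E[1/\chi^2_d]=\frac{\Gamma(d/2-1)}{2\Gamma(d/2)}=\frac1{d-2}$.

## B. Preliminaries

There is one lemma for each source of randomness.

**Lemma 1.** *Let $\Delta=\|G-HH^T\|_F$. Then $\mathbb E\,\Delta^2\le\delta^2$.*

*Proof.* Let $x_i$ be the $i$th column of $X$, so that $x_i^Tx_j=G_{ij}$. Put $\epsilon_i=1-n/m$ if index $i$ is sampled, and $\epsilon_i=1$ otherwise. Then $G-HH^T=\sum_i\epsilon_ix_ix_i^T$. We have $\mathbb E\,\epsilon_i^2=\frac nm-1$, and $\mathbb E\,\epsilon_i\epsilon_j=\frac{n(m-1)}{m(n-1)}-1\le0$ for $i\ne j$. Hence

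$$\mathbb E\,\Delta^2=\sum_{i,j}\mathbb E[\epsilon_i\epsilon_j]\,G_{ij}^2\le\frac nm\sum_iG_{ii}^2\le\delta^2.\qquad\square$$

**Lemma 2.** *Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^{k+p}$, and fix $\mu_1,\dots,\mu_m\ge0$. There is a random variable $Z$, with mean $\frac{k}{p-1}\sum_{j>k}\mu_j$, such that almost surely*

$$\sum_{i\le k}\mu_ia_i^2\le Z\quad\text{for all }a\in\mathbb R^m\text{ with }\|a\|\le1\text{ and }\sum_{j=1}^ma_j\sqrt{\mu_j}\,g_j=0.$$

*Proof.* For $i\le k$, let $u_i$ be the component of $g_i$ orthogonal to the other $k-1$ vectors among $g_1,\dots,g_k$. Almost surely, it is the projection of $g_i$ onto an independent subspace of dimension $p+1$. Thus $\|u_i\|^2\sim\chi^2_{p+1}$.

Taking the inner product of the linear relation with $u_i$ gives

$$a_i\sqrt{\mu_i}\,\|u_i\|^2=-\sum_{j>k}a_j\sqrt{\mu_j}\,u_i^Tg_j.$$

By Cauchy–Schwarz and $\|a\|\le1$,

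$$\sum_{i\le k}\mu_ia_i^2\le Z:=\sum_{i\le k}\sum_{j>k}\mu_j\frac{(u_i^Tg_j)^2}{\|u_i\|^4}.$$

For $j>k$, the vector $g_j$ is independent of $u_i$. So each fraction has mean $\mathbb E\|u_i\|^{-2}=1/(p-1)$. $\square$

## C. Proofs of the Results in Section 3.2.1

**Proof of Proposition 1:**

Put $r=2q+1\ge3$, and first condition on $S$. Take a thin SVD $H=U\Lambda^{1/2}V^T$, where $V\in\mathbb R^{m\times m}$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ has non-increasing entries. Write $\lambda=\lambda_{k+1}$. Since $W=\frac mnV\Lambda V^T$,

$$\sum_j\lambda_j=\frac nm\mathrm{Tr}(W)\le nG^*_{ii}=\sqrt m\,\delta.\tag{4}$$

The rows $g_1^T,\dots,g_m^T$ of $V^T\Omega$ are independent standard Gaussian vectors.

Let $v$ attain the maximum that defines $t$, and put $a=U^Tv$. Then $\|a\|\le1$ and $t=\sum_j\lambda_ja_j^2$. As $v$ is orthogonal to $\mathrm{ran}(HQ)$, we have $v^THW^q\Omega=0$, that is,

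$$\sum_ja_j\lambda_j^{r/2}g_j=0.\tag{5}$$

Apply Jensen's inequality with weights $a_j^2$, placing any remaining weight at $0$. Then apply Lemma 2 to (5), with $\mu_j=\lambda_j^r$. This gives $t^r\le\sum_j\lambda_j^ra_j^2\le\lambda^r+Z$, and so

$$\mathbb E[t^r\mid S]\le\lambda^r+\frac{k}{p-1}\sum_{j>k}\lambda_j^r.\tag{6}$$

Both $k\lambda$ and $\sum_{j>k}\lambda_j$ are at most the trace in (4). Therefore

$$k\sum_{j>k}\lambda_j^r\le\lambda^{r-2}\,(k\lambda)\sum_{j>k}\lambda_j\le\lambda^{r-2}\,m\delta^2.\tag{7}$$

By Jensen's inequality, (6) and (7),

$$\mathbb E[t^2\mid S]\le\big(\mathbb E[t^r\mid S]\big)^{2/r}\le(\lambda^2)^{1-2/r}\Big(\lambda^2+\frac{m\delta^2}{p-1}\Big)^{2/r}.$$

It remains to average over $S$. Put $\tau=\|G-G_k\|_2+\delta$. Weyl's inequality gives $\lambda=\sigma_{k+1}(HH^T)\le\|G-G_k\|_2+\Delta$. Hence $\mathbb E\,\lambda^2\le\tau^2$, by Minkowski's inequality and Lemma 1. Hölder's inequality and $\delta\le\tau$ now yield

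$$\mathbb E\,t^2\le(\tau^2)^{1-2/r}\Big(\tau^2+\frac{m\delta^2}{p-1}\Big)^{2/r}\le\eta^{2/r}\tau^2.\qquad\square$$

**Proof of Theorem 1:**

For $\|v\|\le1$, we have $v^TGv\le\|H^Tv\|^2+\Delta$. So, by (2),

$$\|G-\hat G\|_2=\|X(I-P)\|_2^2=\max_{\|v\|\le1,\ Pv=0}v^TGv\le t+\Delta.$$

Minkowski's inequality, Proposition 1 and Lemma 1 give (3).

To compare the constants, note that $e^2(k+p)/p^2\ge2/p\ge1/(p-1)$ for $p\ge2$. Dropping the cross terms in $\zeta^2$,

$$\zeta^2\ge1+\frac{k}{p-1}+\frac{m-k}{p-1}=\eta.$$

Since $\zeta\ge1$, it follows that $\eta^{1/(2q+1)}\le\zeta^{2/(2q+1)}\le\zeta^{1/q}$. The mean is at most the root mean square, so (3) implies (1). $\square$

## D. Error Analysis for the Frobenius Norm

**Proof of Theorem 2:**

Both $\hat G=XPX$ and $G-\hat G=X(I-P)X$ are psd. The Frobenius norm of a psd matrix is at most its trace, because its eigenvalues are nonnegative. Hence

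$$\|G-\hat G\|_F\le\mathrm{Tr}(G-\hat G)\le\mathrm{Tr}(G)\le nG^*_{ii}.\qquad\square$$
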